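# THE EXACT ASYMPTOTIC PRICE OF UNBIASEDNESS IN SEQUENTIAL ESTIMATION OF A SOBOLEV DENSITY

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study unbiased sequential estimates of a density from a given periodic Sobolev ball of smoothness $\beta>0$. If the expected sample size is at most $n\to\infty$, their minimax expected $L_2$ error exceeds that of unrestricted estimates by the factor $(2\beta+2)^{(\beta+1)/(2\beta+1)}/\sqrt{2\beta+1}$, which lies between 1 and 2. Rychlik's randomized estimate with Pinsker's kernel attains this bound. For error moments of order between 1 and 2, and sample size moments of order at most 1, we determine when an unbiased estimate can attain the usual rate. In all these cases, kernel estimates with a sample size independent of the data are asymptotically minimax among unbiased estimates, including the constant.

2020 *Mathematics Subject Classification*: Primary 62G07; Secondary 62L12, 62C20.

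*Key words and phrases*: probability density function, unbiased estimate, randomized estimate, stopping rule, minimax risk, Pinsker constant.

**1. Introduction and notation.** Rich families of densities admit no unbiased estimate based on a fixed number of observations (Rosenblatt [14], Bickel and Lehmann [1]). Developing an idea from [15], Rychlik [16] showed that a random sample size removes this obstacle. He takes kernels $K_{a_i}$ with bandwidths $a_i\downarrow0$, and draws an index $\nu$ independently of the sample, with $P(\nu=i)=p_i>0$. For given sample sizes $k_i$, his estimate is

$$
\hat f(x)=\frac1{k_\nu}\sum_{l=1}^{k_\nu}L_\nu(x-X_l),\qquad L_i=K_{a_0}+\frac{K_{a_i}-K_{a_{i-1}}}{p_i},\quad i\ge1. \tag{1}
$$

The accuracy of (1) is not evaluated in [16]. That paper closes its discussion by raising the question of rates and higher moments, and by suggesting that a stopping rule depending on the observations might reduce the error. Our purpose is to find how small the maximal $L_2$ error of an unbiased estimate can be over a Sobolev ball, whatever the stopping rule.

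The randomization in (1) is now widely used in simulation, following McLeish [11] and Rhee and Glynn [13], who also optimized the distribution of the index within their schemes. For fixed sample sizes, Doss and Sethuraman [4] and Liu and Brown [9] showed that bias reduction may force the variance to infinity. Low [10] found the exact bias–variance trade-off for linear functionals in white noise. Derumigny and Schmidt-Hieber [2], [3] obtained lower bounds for the integrated variance and for the mean absolute deviation under constraints on the bias.

Without such constraints, the exact minimax $L_2$ risk was found by Pinsker [12]. We refer to Efromovich and Pinsker [6] for densities, Efromovich [5] for sequential sampling, and Tsybakov [17] for general loss functions. We know of no earlier counterpart of these results for unbiased estimates.

Let $X_1,X_2,\ldots$ be independent with a density $f$ on $[0,1]$, and let $\|\cdot\|$ be the norm of $L_2[0,1]$. For $j\ge1$ put $\varphi_j(x)=\sqrt2\cos2\pi jx$ and $\varphi_{-j}(x)=\sqrt2\sin2\pi jx$. We fix $\beta,Q>0$, regarded as known, and consider the class

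$$
\mathcal F=\Big\{f=1+\sum_{j\ne0}\theta_j\varphi_j:\ f\ge0,\ \ \sum_{j\neq 0}(2\pi|j|)^{2\beta}\theta_j^2\le Q^2\Big\}.
$$

Let $U$ be an auxiliary random variable, independent of the sample and with a law not depending on $f$. Let $\mathcal A_k$ be the $\sigma$-field generated by $U,X_1,\dots,X_k$. A *sequential estimate* consists of an almost surely finite stopping time $N$ and an $\mathcal A_N$-measurable random element $\hat f$ of $L_2[0,1]$. It is *unbiased* if $E_f\|\hat f\|<\infty$ and $E_f\hat f=f$ in $L_2$ for all $f\in\mathcal F$. It is a *randomized kernel estimate* if

$$
\hat f(x)=\frac1N\sum_{l=1}^NH(x-X_l),
$$

where $H$ is an even trigonometric polynomial with integral 1, and the pair $(N,H)$ is countably valued and independent of the sample.

Throughout, $1\le r\le2$ and $0<s\le1$. Define

$$
M_n(r,s)=\inf_{\hat f}\ \sup_{f\in\mathcal F}\big(E_f\|\hat f-f\|^r\big)^{1/r}, \tag{2}
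$$

where the infimum is over all unbiased sequential estimates satisfying $E_fN^s\le n^s$ for all $f\in\mathcal F$. Let $M_n^{\rm ker}(r,s)$ be the same infimum restricted to randomized kernel estimates. The risks will be compared with

$$
\varepsilon_n=Q^{1/(2\beta+1)}(\pi n)^{-\gamma},\qquad \gamma=\frac{\beta}{2\beta+1}.
$$

The limiting constant is described by two auxiliary notions. A *profile* consists of finitely many disjoint bounded intervals $I_1,\dots,I_m\subset(0,\infty)$ of positive lengths $|I_b|$, and a step function $\sigma=\sum_b\sigma_b\mathbf 1_{I_b}$ with all $\sigma_b>0$ and $\int u^{2\beta}\sigma(u)^2\,du<1$. For $t>0$ and $w\in\mathbb R^m$, let

$$
R_\sigma(t,w)=\Big(\sum_{b=1}^m|I_b|\Big[(1-w_b)^2\sigma_b^2+\frac{w_b^2}{t}\Big]\Big)^{1/2}.
$$

A *plan* is a finitely valued random pair $(t,w)$ with $Et^s\le1$ and $Ew_b=1$ for all $b$. One may think of $t$ as $N/n$, and of $w_b$ as the Fourier coefficient of the kernel in the frequency band $I_b$. Writing $\|\xi\|_r=(E|\xi|^r)^{1/r}$ for random variables, we set

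$$
C(r,s)=\sup_{\text{profiles}}\ \inf_{\text{plans}}\ \|R_\sigma(t,w)\|_r. \tag{3}
$$

Section 2 contains the lower and upper bounds (Propositions 1 and 2) and our main results (Propositions 3 and 4). The proofs are in Section 3.

## 2. Results and discussion

PROPOSITION 1. *We have $\liminf_{n\to\infty}M_n(r,s)/\varepsilon_n\ge C(r,s)$.*

PROPOSITION 2. *If*

$$
s(1-1/r)<\gamma, \tag{4}
$$

*then $0<C(r,s)<\infty$ and $\limsup_{n\to\infty}M^{\rm ker}_n(r,s)/\varepsilon_n\le C(r,s)$. Otherwise $C(r,s)=\infty$.*

Since $M_n\le M_n^{\rm ker}$, these statements combine to give

PROPOSITION 3. *Under (4),*

$$
M_n(r,s)\sim M_n^{\rm ker}(r,s)\sim C(r,s)\,\varepsilon_n\quad\text{as }n\to\infty .
$$

*If (4) fails, then $M_n(r,s)/\varepsilon_n\to\infty$.*

Thus, whenever the usual rate is attainable, neither a data-dependent stopping rule nor a nonlinear use of the observations improves the first-order maximal risk of randomized kernel estimates. In this sense the improvement suggested in [16] does not occur. We make no such claim for the risk at an individual density, or for the error at a single point.

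For a bounded expected sample size, (4) reads $r<(2\beta+1)/(\beta+1)$. For the mean integrated square error it reads $s<2\beta/(2\beta+1)$.

The case $r=s=1$ corresponds to the first moments considered in [16], and here we can solve (3) explicitly. We have no closed form in the other cases satisfying (4). Put

$$
z=\Big(\frac{2(\beta+1)^2(2\beta+1)}{\beta}\Big)^{1/(2\beta+1)},\qquad
K_a(x)=1+2\sum_{j\ge1}\big(1-(aj)^\beta\big)_+\cos2\pi jx,
$$

and, for $n\ge2$, choose

$$
\begin{gathered}
a_1=\frac{2}{zn\varepsilon_n^2},\qquad a_0=2a_1,\qquad k_1=n-1,\qquad p_1=1-\sum_{i\ge2}p_i,\\
a_i=a_1n^{1-i},\qquad k_i=\big\lceil n^{1+(2\beta+1)(i-1)}\big\rceil,\qquad 0<p_i\le 2^{-i}/k_i,\qquad i\ge2.
\end{gathered}\tag{5}
$$

PROPOSITION 4. *We have $C(1,1)=(2\beta+2)z^{-\beta}$. The estimate (1) with the kernels $K_a$ and parameters (5) is unbiased, has expected sample size at most $n$, and satisfies*

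$$
\sup_{f\in\mathcal F}E_f\|\hat f-f\|\sim M_n(1,1)\sim(2\beta+2)z^{-\beta}\varepsilon_n .
$$

The kernel is Pinsker's, so we keep formula (1) but not the restrictions on the shape of the kernel imposed in [16]. If $\beta>1/2$, the estimates constructed for Propositions 2 and 4 are unbiased at every point for the continuous version of $f$.

The constant has a simple interpretation. With probability close to 1, the estimate is essentially an ordinary kernel estimate. The rare corrections add to its expected error the norm of the bias they remove, however small their probabilities are. One should therefore minimize the sum of the error and the bias. This leads to a bandwidth $(2\beta+2)^{1/(2\beta+1)}$ times smaller than Pinsker's.

Let $M_n^{\rm all}$ be the quantity (2) for $r=s=1$, with the unbiasedness requirement dropped.

COROLLARY 1. *We have*

$$
\lim_{n\to\infty}\frac{M_n(1,1)}{M_n^{\rm all}}=\kappa(\beta):=\frac{(2\beta+2)^{(\beta+1)/(2\beta+1)}}{\sqrt{2\beta+1}} .
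$$

With $\lambda=2\beta+1$ we have $\kappa^2=(1+1/\lambda)(1+\lambda)^{1/\lambda}$. Hence $\kappa$ decreases from 2 to 1 as $\beta$ runs from 0 to $\infty$. For instance, $\kappa(1)\approx1.455$ and $\kappa(2)\approx1.310$.

In Proposition 4 the sample size is constant with probability tending to 1. This is peculiar to the first moment. For higher moments, large samples cannot be made negligible, in agreement with the expectation expressed in [16].

PROPOSITION 5. *Let $1<r\le2$. If unbiased sequential estimates $\hat f_n$ with sample sizes $N_n$ satisfy $\sup_{f\in\mathcal F}E_f\|\hat f_n-f\|^r=O(\varepsilon_n^r)$, then for every $c>0$,*

$$
\liminf_{n\to\infty}\ \sup_{f\in\mathcal F}P_f(N_n>cn)>0 .
$$

**3. Proofs.** We write $\varepsilon=\varepsilon_n$, $d=n\varepsilon^2$ and $u_j=2|j|/d$. Then $d\to\infty$, $d/n\to0$, and the inequality defining the Sobolev ball becomes

$$
\sum_{j\ne0}u_j^{2\beta}\theta_j^2\le\varepsilon^2. \tag{6}
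$$

The number of indices $j\neq0$ with $u_j\le y$ is at most $yd$. Given intervals $I_b$, we put $J_b=\{j:u_j\in I_b\}$ and $d_b=\#J_b\sim d|I_b|$. Since $\varphi_j^2+\varphi_{-j}^2=2$, we have $\sum_{j\in J_b}\varphi_j^2=d_b$.

The following lemma extracts an approximate plan from an arbitrary estimate. It uses Pinsker's Gaussian prior and the integration by parts underlying the van Trees inequality (see Gill and Levit [8]). That inequality itself is insufficient here, because the estimate may have infinite variance and may achieve unbiasedness through huge values on very rare events. We therefore need a bound valid on those events as well.

LEMMA 1. *Fix a profile and $\delta\in(0,1)$. There exist $t_0>0$, numbers $\eta_n\to0$ and priors on $\mathcal F$ such that the following holds for all large $n$, with $P$ and $E$ referring to the joint law of $f$ and the data. Let $\hat f$ be any sequential estimate with $E\|\hat f-f\|<\infty$, and put $e=E(\|\hat f-f\|\mid\mathcal A_N)/\varepsilon$. Then there are a finitely valued random variable $t\in(0,t_0+1]$ and an integrable random vector $w\in\mathbb R^m$ such that*

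(a) $R_\sigma(t,w)\le(1+2\delta)e+\delta$ *almost surely,*

(b) $P(t>N/n+\delta)\le\eta_n$,

(c) *if $\hat f$ is unbiased, then $Ew_b=1$ for all $b$.*

**Proof.** Put

$$
c_\sigma=\max\Big\{2/\min_b\sigma_b,\ \Big(\sum_b|I_b|\Big)^{1/2}\Big\},\qquad t_0=(c_\sigma/\delta)^2 .
$$

All order symbols in this proof are uniform over estimates and stopping rules. We write $|\cdot|$ for the Euclidean and operator norms.

*Step 1: the prior.* Let $J=\bigcup_b J_b$. For $v\in\mathbb R^J$, let $v^{(b)}$ be $v$ with the coordinates outside $J_b$ replaced by zero. For $\theta\in\mathbb R^J$ define

$$
f_\theta=1+\sum_{j\in J}\theta_j\varphi_j,\qquad A_b=\frac{\sqrt{n/d_b}}{\sigma_b}\,\theta^{(b)},
$$

$$
\omega(\theta)=\max\Big\{\frac1\varepsilon\Big(\sum_{j\in J} u_j^{2\beta}\theta_j^2\Big)^{1/2},\ \ (\ln n)\sup_x|f_\theta(x)-1|,\ \ \frac{\max_b|A_b|}{1+\delta}\Big\}.
$$

Take the $\theta_j$ independent and centered normal, with variance $\sigma_b^2/n$ for $j\in J_b$. By the law of large numbers, the first and third entries of the maximum tend in probability to $(\int u^{2\beta}\sigma^2\,du)^{1/2}$ and $1/(1+\delta)$, respectively.

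The second entry tends to 0. Indeed, $f_\theta-1$ is a trigonometric polynomial of degree $O(d)$, so by Bernstein's inequality its supremum norm is at most twice its maximal modulus on a grid of $O(d)$ points. Its values are normal with variance $O(\varepsilon^2)$, so this maximum is $O_P(\varepsilon\sqrt{\ln n})$.

Fix $c_0<1$ exceeding all three limits. Our prior is the above normal law conditioned on the compact convex set $\Theta=\{\omega\le1\}$. Thus $P(\omega\le c_0)\to1$. For $n\ge8$ and $\theta\in\Theta$ we have $1/2\le f_\theta\le3/2$, and $f_\theta\in\mathcal F$ by (6).

*Step 2: the scores.* Let $\varphi=(\varphi_j)_{j\in J}$ and

$$
Y_i=\frac{\varphi(X_i)}{f_\theta(X_i)},\qquad S_k=\sum_{i\le k}Y_i,\qquad G_k=\sum_{i\le k}\varphi(X_i)\varphi(X_i)^{T}.
$$

Given $\theta\in\Theta$, the $Y_i$ are independent and centered, and $|Y_i^{(b)}|^2=d_b(1+O(1/\ln n))$. Orthonormality of the $\varphi_j$ gives

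$$
E_\theta\langle Y_1^{(b)},Y_2^{(b)}\rangle^2\le4d_b,\qquad E_\theta\langle A_b,Y_1\rangle^2\le2|A_b|^2\le8,
$$

$$
E_\theta\operatorname{tr}G_k^2\le k(\#J)^2+3k^2\,\#J .
$$

Apply Doob's inequality to the martingales $\sum_{i<l\le k}\langle Y_i^{(b)},Y_l^{(b)}\rangle$ and $\langle A_b,S_k\rangle$, and note that $|G_k|$ increases with $k$. We obtain, uniformly in $k\le t_0n$,

$$
|S_k^{(b)}|^2=kd_b+o_P(nd),\qquad\langle A_b,S_k\rangle=O_P(\sqrt n),\qquad|G_k|=O_P(n\sqrt d). \tag{7}
$$

Set $\tau=\delta(\lfloor N/(\delta n)\rfloor+1)$, so that $\tau\ge\delta$ and $N/n<\tau\le N/n+\delta$. Let

$$
B_b=S_N^{(b)}/\sqrt{\tau nd_b},
$$

and let $W$ be the matrix with the $2m$ columns $A_b,B_b$. Columns with different indices $b$ are orthogonal. On $\{N\le t_0n\}$, Step 1 and (7) yield $|A_b|=1+o_P(1)$, $|B_b|\le1+o_P(1)$ and $\langle A_b,B_b\rangle=o_P(1)$. Hence $|W|\le1+o_P(1)$ on that event.

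*Step 3: a cutoff.* Put

$$
\Omega=\{N\le t_0n,\ |G_N|\le nd^{3/4}\}\in\mathcal A_N,\qquad \omega^*=\max\Big\{\omega,\frac{|W|}{1+\delta}\Big\},
$$

$$
\chi=\mathbf 1_\Omega\min\Big\{1,\frac{(1-\omega^*)_+}{1-c_0}\Big\}.
$$

Then $\chi$ vanishes on the boundary of $\Theta$, and $\chi>0$ implies $|W|\le1+\delta$. Since $c_0(1+\delta)>1$, Steps 1 and 2 provide positive numbers $\eta_n\to0$ such that $E(1-\chi)\mathbf 1_{\{N\le t_0n\}}\le\eta_n^2$. By Markov's inequality, the event

$$
\Gamma=\{E(\chi\mid\mathcal A_N)\ge1-\eta_n\}\subset\Omega
$$

satisfies

$$
P(\{N\le t_0n\}\setminus\Gamma)\le\eta_n. \tag{8}
$$

Now fix the data in $\Omega$ and let $\theta$ vary in $\Theta$. The functions $\omega$ and $A_b$ are Lipschitz with constant $O(\sqrt{n/d}+\sqrt d\ln n)$. The Jacobian of $S_N$ is $-\sum_{i\le N}Y_iY_i^T$, whose norm is at most $4|G_N|$. Thus $B_b$ is Lipschitz with constant $O(n^{1/2}d^{1/4})$. It follows that $\chi$ is Lipschitz in $\theta$ and, uniformly in the data,

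$$
|\nabla\chi|=o(\sqrt{nd}). \tag{9}
$$

*Step 4: the pair $(t,w)$.* Let $T=(\int\hat f\varphi_j)_{j\in J}$ and $D=(T-\theta)/\varepsilon$, and abbreviate $E(\cdot\mid\mathcal A_N)$ to $E'$. Bessel's inequality gives $E'|D|\le e$. Since $T$ is $\mathcal A_N$-measurable and $\Theta$ has diameter $O(\varepsilon)$, we also have

$$
|D|\le e+O(1). \tag{10}
$$

Define $w$ by

$$
E'\langle D,A_b\rangle=|I_b|^{1/2}\sigma_b(w_b-1), \tag{11}
$$

and put $t=\tau$ on $\Gamma$ and $t=t_0$ off $\Gamma$. Then (b) follows from (8). For an unbiased estimate $E(D\mid\theta)=0$, and this gives (c) because $A_b$ is a function of $\theta$.

It remains to prove (a). The vectors $A_b$ are orthogonal with norms at most $1+\delta$, so (11) implies

$$
\Big(\sum_b|I_b|\sigma_b^2(1-w_b)^2\Big)^{1/2}\le(1+\delta)e .
$$

Consequently, $(\sum_b|I_b|w_b^2)^{1/2}\le c_\sigma(e+1)$ and

$$
R_\sigma(t_0,w)\le(1+\delta)e+\delta(e+1).
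$$

This is (a) off $\Gamma$.

Whatever the stopping rule, the posterior density $g$ of $\theta$ given $\mathcal A_N$ is proportional on $\Theta$ to

$$
\exp\Big(-\sum_b\frac{n|\theta^{(b)}|^2}{2\sigma_b^2}\Big)\prod_{i\le N}f_\theta(X_i).
$$

Therefore $(\nabla\ln g)^{(b)}=\sqrt{nd_b}\,(\sqrt\tau B_b-A_b/\sigma_b)$. The integral of $\partial_j[\chi\,(T_j-\theta_j)\,g]$ over $\Theta$ is zero. Summing over $j\in J_b$ and dividing by $\varepsilon\sqrt{nd_b}=\sqrt{d\,d_b}$, we get

$$
\sqrt{d_b/d}\;E'\chi=E'\big[\chi\langle D,\sqrt\tau B_b-A_b/\sigma_b\rangle\big]+\frac{E'\langle D,(\nabla\chi)^{(b)}\rangle}{\sqrt{nd_b}}. \tag{12}
$$

By (9), the last term is $o(1)e$. On $\Gamma$, relations (10) and (11) give

$$
E'[\chi\langle D,A_b\rangle]=|I_b|^{1/2}\sigma_b(w_b-1)+o(1)(e+1).
$$

Substituting this into (12), we find

$$
E'[\chi\langle D,B_b\rangle]=|I_b|^{1/2}w_b/\sqrt\tau+o(1)(e+1).
$$

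The left-hand sides of the last two formulas are the coordinates of the vector $E'[\chi W^TD]$, whose norm is at most $(1+\delta)e$. The leading terms on the right form a vector of norm $R_\sigma(\tau,w)$. Hence on $\Gamma$,

$$
R_\sigma(\tau,w)\le(1+\delta)e+o(1)(e+1),
$$

with a deterministic $o(1)$. This proves (a). ∎

**Proof of Proposition 1.** Suppose that, along a subsequence, there are unbiased estimates with $E_fN^s\le n^s$ and maximal risk at most $\Lambda\varepsilon$. Fix a profile and $\delta\in(0,1)$, and apply Lemma 1. Since $\|e\|_r\le\Lambda$, for large $n$ we have

$$
\|R_\sigma(t,w)\|_r\le(1+2\delta)\Lambda+\delta,\qquad Ew_b=1,
$$

$$
Et^s\le1+\delta^s+(t_0+1)\eta_n\le1+2\delta^s .
$$

Replace $w$ by $E(w\mid t)$. By convexity in $w$, this does not increase $\|R_\sigma\|_r$. Then divide $t$ by $(1+2\delta^s)^{1/s}$. The resulting pair is a plan, and it satisfies

$$
\|R_\sigma\|_r\le(1+2\delta^s)^{1/(2s)}\,[(1+2\delta)\Lambda+\delta].
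$$

Letting $\delta\to0$ and taking the supremum over profiles, we obtain $C(r,s)\le\Lambda$. ∎

LEMMA 2. *Suppose that $C=C(r,s)<\infty$. For any intervals $I_1,\dots,I_m$ as in the definition of a profile, and any $\delta>0$, there is a single plan such that $\|R_\sigma(t,w)\|_r\le C+\delta$ for all $\sigma_b\ge0$ with $\int u^{2\beta}\sigma^2\,du\le1$.*

**Proof.** The vectors $(\sigma_b^2)$ in question form a compact convex set $\Sigma$. If $\sigma^2\in\Sigma$, $0<\eta<1$ and $\bar\sigma$ is a profile on the same intervals, then $\tilde\sigma^2=(1-\eta)\sigma^2+\eta\bar\sigma^2$ defines a profile with $R_{\tilde\sigma}\ge\sqrt{1-\eta}\,R_\sigma$. Thus $\inf_{\text{plans}}ER_\sigma^r\le C^r$ throughout $\Sigma$.

We use Fan's minimax theorem [7]. It states, in particular, that $\inf_y\max_xF(x,y)=\max_x\inf_yF(x,y)$ for a real function $F$ that is concave and continuous in $x$ on a compact convex set and affine in $y$ on a convex set. The laws of plans form a convex set, and $ER_\sigma^r$ is affine in the law. It is continuous and concave in $(\sigma_b^2)$ because $r\le2$. The assertion follows. ∎

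**Proof of Proposition 2.** Consider a randomized kernel estimate with $H=1+2\sum_{j\ge1}h_j\cos2\pi jx$, and put $h_{-j}=h_j$. Its $j$th coefficient is $h_jN^{-1}\sum_{l\le N}\varphi_j(X_l)$. Since $\varphi_j^2+\varphi_{-j}^2=2$,

$$
E_f\big(\|\hat f-f\|^2\mid N,H\big)\le\Delta^2:=\sum_{j\ne0}\Big[(1-h_j)^2\theta_j^2+\frac{h_j^2}N\Big]. \tag{13}
$$

By Jensen's inequality, the risk is at most $\|\Delta\|_r$. The estimate is unbiased if this is finite and $Eh_j=1$ for all $j$. We shall split the indices into zones. The *contribution* of a zone is the $\|\cdot\|_r$ norm of the square root of the corresponding part of the sum in (13). The risk is at most the sum of the contributions.

*High frequencies.* Assume (4), and fix $\delta\in(0,1)$ and $s'>s$ with $s'(1-1/r)<\gamma$. Put

$$
Z_i=2^{i-1}Z,\qquad t_i=Z_i^{2\beta+1},\qquad p_i=t_i^{-s'},\qquad i\ge1,
$$

where $Z>1$ is so large that

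$$
\sum_ip_it_i^s\le\delta,\qquad 3\sum_it_i^{s'(1-1/r)-\gamma}\le\delta .
$$

Let $\nu=i$ with probability $p_i$, and $\nu=0$ with the remaining probability. Let $t^*=t_\nu$ if $\nu\ge1$, and $t^*=0$ otherwise. In the zone $Z_i<u_j\le2Z_i$ set $h_j=\mathbf 1_{\{\nu=i\}}/p_i$.

Provided $N\ge nt^*$, (6) shows that this zone's part of (13) is at most $3p_i^{-2}\varepsilon^2t_i^{-2\gamma}$ when $\nu=i$, and at most $\varepsilon^2t_i^{-2\gamma}$ otherwise. Its contribution is therefore at most $3\varepsilon t_i^{s'(1-1/r)-\gamma}$. Together these zones contribute at most $\delta\varepsilon$.

*Finiteness and positivity.* First take $h_j=1$ for $u_j\le Z$, and $N=\lceil n\max\{1,t^*\}\rceil$. This estimate is unbiased, its risk is at most $(\sqrt Z+\delta)\varepsilon$, and $E(N/n)^s\le3$. Using it with $\lfloor3^{-1/s}n\rfloor$ in place of $n$, we get $M_n(r,s)=O(\varepsilon_n)$. By Proposition 1, $C=C(r,s)$ is finite.

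Every plan has $P(t\le2^{1/s})\ge1/2$. Since $\min_wR_\sigma(2^{1/s},w)>0$ for every profile, $C$ is positive.

*The sharp bound.* Partition $(\delta,Z]$ into finitely many intervals $I_b$, each with ratio of endpoints at most $1+\delta$. Take the plan $(t,w)$ of Lemma 2, independent of $\nu$ and of the sample. Keep the high zones, and put

$$
h_j=1\ \text{ for }u_j\le\delta,\qquad h_j=w_b\ \text{ for }j\in J_b,\qquad N=\big\lceil n\max\{t,t^*,\sqrt\delta\}\big\rceil .
$$

The zone $u_j\le\delta$ contributes at most $\delta^{1/4}\varepsilon$. For $f\in\mathcal F$ define

$$
\sigma_b^2=\frac{\sum_{j\in J_b}\theta_j^2}{(1+\delta)^{2\beta}\varepsilon^2|I_b|}.
$$

By (6), $\int u^{2\beta}\sigma^2\,du\le1$. For large $n$ we have $d_b\le(1+\delta)^{2\beta}d|I_b|$, so the zone $\delta<u_j\le Z$ contributes at most

$$
(1+\delta)^\beta\varepsilon\|R_\sigma(t,w)\|_r\le(1+\delta)^\beta(C+\delta)\varepsilon .
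$$

We have obtained an unbiased estimate with maximal risk at most $[(1+\delta)^\beta(C+\delta)+\delta^{1/4}+\delta]\varepsilon$ and with

$$
E(N/n)^s\le1+\delta+\delta^{s/2}+n^{-s}\le1+3\delta^{s/2}
$$

for large $n$. Using it with $\lfloor(1+3\delta^{s/2})^{-1/s}n\rfloor$ in place of $n$, and letting $n\to\infty$ and then $\delta\to0$, proves the upper bound.

By the Schwarz inequality, the expected sum of the absolute coefficients of $\hat f$ in the $i$th high zone is $O(Z_i^{1/2-\beta})$ for fixed $n$. This is summable when $\beta>1/2$, and then $E_f\hat f(x)=f(x)$ for every $x$.

*The case where (4) fails.* Now $r>1$. Put $q=r/(r-1)$, so that $\gamma q\le s$. Let $I_b=(2^{b-1},2^b]$ and $\ell_b=2^{b(2\beta+1)}$ for $1\le b\le m$. Denote by $R_b$ the function $R_\sigma(t,w)$ with $\sigma^2=\ell_b^{-1}\mathbf 1_{I_b}$. For this $\sigma$ we have $\int u^{2\beta}\sigma^2\,du<1$, and

$$
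2\ell_b^{2\gamma}R_b^2\ge(1-w_b)^2+w_b^2\,\ell_b/t .
$$

It follows that $|w_b|\le\ell_b^\gamma(1+2R_b)\min\{1,t/\ell_b\}^{1/2}$. If $Ew_b=1$, Hölder's inequality yields

$$
1\le\|1+2R_b\|_r^q\;E\big[\ell_b^{\gamma q}\min\{1,t/\ell_b\}^{q/2}\big]. \tag{14}
$$

Suppose that $C<\infty$. By Lemma 2, one plan satisfies $\|R_b\|_r\le C+1$ for all $b\le m$. As $0<\gamma<1/2$, summing two geometric series gives

$$
\sum_b\ell_b^{\gamma q}\min\{1,t/\ell_b\}^{q/2}\le c_1t^{\gamma q},
$$

where $c_1$ depends only on $\beta$ and $r$. Since $Et^{\gamma q}\le1$, summing (14) over $b$ leads to $m\le c_1(2C+3)^q$. This is false for large $m$. ∎

**Proof of Proposition 4.** We first bound $C(1,1)$ from below. Fix a profile and regard $w$ as a step function. The integrals below are taken over $\bigcup I_b$ with respect to $du$. Put

$$
\rho_t=\frac{\sigma^2}{1+t\sigma^2},\qquad \xi=w-t\rho_t .
$$

Direct calculation gives

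$$
R_\sigma(t,w)^2=\int\rho_t+\int\xi^2(\sigma^2+1/t), \tag{15}
$$

$$
(1-w)\sigma^2=\rho_t-\xi\sigma^2,\qquad \frac{\sigma^4}{\sigma^2+1/t}=\sigma^2-\rho_t .
$$

By the Schwarz inequality,

$$
\int\xi\sigma^2u^\beta\le\Big(\int\xi^2(\sigma^2+1/t)\Big)^{1/2}\Big(\int(\sigma^2-\rho_t)u^{2\beta}\Big)^{1/2}.
$$

A second application, now in the plane, shows that

$$
\Big(\int\rho_t\int\rho_tu^{2\beta}\Big)^{1/2}+\int\xi\sigma^2u^\beta\le R_\sigma(t,w)\Big(\int\sigma^2u^{2\beta}\Big)^{1/2}\le R_\sigma(t,w).
$$

Consequently,

$$
R_\sigma(t,w)+\int(1-w)\sigma^2u^\beta\ \ge\ \Phi_\sigma(t):=\int\rho_tu^\beta+\Big(\int\rho_t\int\rho_tu^{2\beta}\Big)^{1/2}. \tag{16}
$$

The function $t\mapsto\rho_t=1/(t+\sigma^{-2})$ is decreasing and log-convex. Positive mixtures and geometric means preserve both properties, so $\Phi_\sigma$ is decreasing and convex. For a plan, the integral on the left of (16) has mean zero, and $Et\le1$. Jensen's inequality gives

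$$
ER_\sigma(t,w)\ge\Phi_\sigma(1).
$$

Let $\lambda=2\beta+1$ and $\zeta=(u/z)^\beta$, and consider on $(0,z)$ the function

$$
\sigma_*^2=\frac{1-\zeta}{(\lambda+1)\zeta}.
$$

We have

$$
\int_0^z(1-\zeta)=\frac{z\beta}{\beta+1}=\lambda\int_0^z\zeta(1-\zeta), \tag{17}
$$

and the definition of $z$ gives $\int u^{2\beta}\sigma_*^2=1$. Taking profiles that increase to $\sigma_*$ almost everywhere, we obtain $C(1,1)\ge\Phi_{\sigma_*}(1)$ by monotone convergence.

For $\sigma_*$ we have $\rho_1(1+\lambda\zeta)=1-\zeta$. With $\mu_k=\int\rho_1\zeta^k$, identity (17) says that

$$
\mu_0+\lambda\mu_1=\frac{z\beta}{\beta+1}=\lambda(\mu_1+\lambda\mu_2).
$$

Hence $\mu_0=\lambda^2\mu_2$, and

$$
\Phi_{\sigma_*}(1)=z^\beta\big(\mu_1+\sqrt{\mu_0\mu_2}\big)=z^\beta(\mu_1+\lambda\mu_2)=\frac{z^{\beta+1}\beta}{(\beta+1)\lambda}=(2\beta+2)z^{-\beta}.
$$

We turn to the estimate. Its expected sample size is at most $n-1+\sum_{i\ge2}2^{-i}\le n$. Put

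$$
v=\int_0^1(1-u^\beta)^2\,du=\frac{2\beta^2}{(\beta+1)(2\beta+1)}.
$$

The kernel $K_a$ with $a=2/(yd)$ has coefficients $(1-(u_j/y)^\beta)_+$. By (6) and (13), the ordinary kernel estimate $\hat g$ based on this kernel and $k$ observations satisfies

$$
E_f\|\hat g-f\|\le\varepsilon\big(y^{-2\beta}+vyn/k\big)^{1/2},\qquad f\in\mathcal F. \tag{18}
$$

Let $\hat g_{l,i}$ use the bandwidth $a_l$ and $k_i$ observations, and let $\hat f_i$ be the value of (1) on $\{\nu=i\}$. Then

$$
\begin{aligned}
p_1(\hat f_1-f)&=(\hat g_{1,1}-f)-(1-p_1)(\hat g_{0,1}-f),\\
p_i(\hat f_i-f)&=p_i(\hat g_{0,i}-f)+(\hat g_{i,i}-f)-(\hat g_{i-1,i}-f),\qquad i\ge2 .
\end{aligned}
$$

By (5), $1-p_1\le1/n$. By (18), $E_f\|\hat g_{0,i}-f\|=O(\varepsilon)$ uniformly in $i\ge1$ and $f$. Moreover, uniformly in $i\ge2$ and $f$,

$$
\begin{aligned}
E_f\|\hat g_{i,i}-f\|&=O(\varepsilon n^{-\beta(i-1)}),\\
E_f\|\hat g_{i-1,i}-f\|&\le\varepsilon z^{-\beta}n^{-\beta(i-2)}+O(\varepsilon n^{-\beta(i-1)}).
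\end{aligned}
$$

Thus only $\hat g_{1,1}$ and $\hat g_{1,2}$ matter to first order, and

$$
\sup_{f\in\mathcal F}E_f\|\hat f-f\|\le\varepsilon\big[(z^{-2\beta}+vz)^{1/2}+z^{-\beta}+o(1)\big].
$$

Since $vz^{2\beta+1}=4\beta(\beta+1)$, the bracket tends to $(2\beta+2)z^{-\beta}$.

Each cosine coefficient of $K_{a_i}$ increases to that of the point mass at 0. The series $\sum_ip_iL_i$ therefore telescopes coefficientwise and gives $Eh_j=1$ for all $j$, so the estimate is unbiased. Together with Proposition 1 and the lower bound for $C(1,1)$, this proves the proposition.

Finally, for fixed $n$, the polynomial $\hat g_{i,i}-\hat g_{i-1,i}$ has $O(n^i)$ nonzero coefficients and expected norm $O(n^{-\beta i})$. As before, unbiasedness at every point follows when $\beta>1/2$. ∎

**Proof of Corollary 1.** Let $z_0^{2\beta+1}=(\beta+1)(2\beta+1)/\beta$. Since $z^{2\beta+1}=(2\beta+2)z_0^{2\beta+1}$, it suffices to verify Pinsker's constant in our setting, namely

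$$
M_n^{\rm all}\sim\sqrt{2\beta+1}\,z_0^{-\beta}\varepsilon_n .
$$

The upper bound is (18) with $y=z_0$ and $k=n$.

For the lower bound, repeat the proof of Proposition 1 without the condition $Ew_b=1$. By (15), $R_\sigma(t,w)\ge(\int\rho_t)^{1/2}$, which is decreasing and convex in $t$. Hence $\liminf M_n^{\rm all}/\varepsilon_n\ge(\int\rho_1)^{1/2}$ for every profile. Let the squared profiles increase to $((z_0/u)^\beta-1)_+$, whose integral against $u^{2\beta}$ equals 1. Then $\int\rho_1$ tends to

$$
\frac{z_0\beta}{\beta+1}=(2\beta+1)z_0^{-2\beta}.\qquad∎
$$

**Proof of Proposition 5.** Let the maximal risks be at most $\Lambda\varepsilon_n$, and put $q=r/(r-1)$. Apply Lemma 1 with $\delta=1/2$ to the one-interval profile $\sigma^2=\ell_b^{-1}\mathbf 1_{(2^{b-1},2^b]}$. It gives a pair with $Ew=1$ and $\|R_\sigma(t,w)\|_r\le2\Lambda+1$. The derivation of (14) used only $r>1$ and $Ew_b=1$, so it applies here. Together with part (b) of the lemma, it yields for large $n$

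$$
(4\Lambda+3)^{-q}\le(c+1)^{q/2}\ell_b^{(\gamma-1/2)q}+\ell_b^{\gamma q}\big[P(N_n>cn)+\eta_n\big].
$$

Since $\gamma<1/2$, we can fix $b$ so large that the first term on the right is less than half of the left-hand side. The assertion follows because $\eta_n\to0$ and $P(N_n>cn)\le\sup_fP_f(N_n>cn)$. ∎

### References

[1] P. Bickel and E. Lehmann, *Unbiased estimation in convex families*, Ann. Math. Statist. 40 (1969), 1523–1535.

[2] A. Derumigny and J. Schmidt-Hieber, *On lower bounds for the bias-variance trade-off*, Ann. Statist. 51 (2023), 1510–1533.

[3] A. Derumigny and J. Schmidt-Hieber, *Lower bounds for the trade-off between bias and mean absolute deviation*, arXiv:2303.11706.

[4] H. Doss and J. Sethuraman, *The price of bias reduction when there is no unbiased estimate*, Ann. Statist. 17 (1989), 440–442.

[5] S. Efromovich, *On sequential nonparametric estimation of a density*, Theory Probab. Appl. 34 (1989), 228–239.

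[6] S. Efromovich and M. S. Pinsker, *Estimation of square-integrable probability density of a random variable*, Problems Inform. Transmission 18 (1982), 175–189.

[7] K. Fan, *Minimax theorems*, Proc. Nat. Acad. Sci. U.S.A. 39 (1953), 42–47.

[8] R. D. Gill and B. Y. Levit, *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound*, Bernoulli 1 (1995), 59–79.

[9] R. C. Liu and L. D. Brown, *Nonexistence of informative unbiased estimators in singular problems*, Ann. Statist. 21 (1993), 1–13.

[10] M. G. Low, *Bias-variance tradeoffs in functional estimation problems*, ibid. 23 (1995), 824–835.

[11] D. McLeish, *A general method for debiasing a Monte Carlo estimator*, Monte Carlo Methods Appl. 17 (2011), 301–315.

[12] M. S. Pinsker, *Optimal filtering of square-integrable signals in Gaussian noise*, Problems Inform. Transmission 16 (1980), 120–133.

[13] C.-H. Rhee and P. W. Glynn, *Unbiased estimation with square root convergence for SDE models*, Oper. Res. 63 (2015), 1026–1043.

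[14] M. Rosenblatt, *Remarks on some nonparametric estimates of a density function*, Ann. Math. Statist. 27 (1956), 832–837.

[15] T. Rychlik, *Unbiased nonparametric estimation of the derivative of the mean*, Statist. Probab. Lett. 10 (1990), 329–333.

[16] T. Rychlik, *A class of unbiased kernel estimates of a probability density function*, Appl. Math. (Warsaw) 22 (1995), 485–497.

[17] A. B. Tsybakov, *Asymptotically efficient signal estimation in $L_2$ under general loss functions*, Problems Inform. Transmission 33 (1997), 78–88.
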